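# Softfit: Competitive Heuristic-Guided Learning for Inverse Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy inverse optimal control is usually trained by running inference at every trial parameter. Heuristic-guided inference can be cheap at the parameter that explains the data and arbitrarily expensive elsewhere. We show that the expensive parameters need not be paid for. We work with finite deterministic graphs, costs affine in $d$ parameters, and a consistent heuristic concave in those parameters, and we measure work in node expansions.

Suppose that some randomized algorithm, valid on all such graphs but possibly tailored to the given one, estimates the softmin distance within $\epsilon$ at the maximum likelihood parameter using $R$ expected expansions. Our learner, *Softfit*, is given $R$ but neither that algorithm nor that parameter. With probability $2/3$, it reaches excess log-loss $O(\epsilon)$ using $\tilde O(dR)$ expansions in total. A deterministic version uses at most $2(d+1)$ times as many expansions as the smallest search certificate. The factor $d$ is necessary in both results. For training sets with many graphs, we obtain multiplicative log-loss guarantees whose overhead does not depend on the number of graphs.

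## 1 Introduction

Inverse optimal control (IOC) explains observed behavior by fitting a cost function to it [2]. In the maximum entropy model [23], the probability of a path decays exponentially with its cost. Evaluating the likelihood requires a sum over all paths, which is the main obstacle in large decision spaces.

Monfort, Lake, Ziebart, Lucey and Tenenbaum [19] address this obstacle with Softstar, an analogue of A* that approximates the sum with bounded error. Their purpose is to train the model, so they repeat the search at each gradient step. Their guarantees concern the error of a single search and leave the cost of training open.

A faster search does not settle this question. Heuristics help when they rule out most of the graph, and a poorly fitted parameter may favor exactly the regions that the fitted model ignores. General reductions from learning to inference require inference at every parameter they query [21], or throughout a known convex set [11]. Instance-optimal algorithms for shortest paths [10, 14] and personalized PageRank [4] treat one fixed set of weights.

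We show that the whole of training can be charged to *one inference at the solution*, at an overhead that is linear in the number of parameters up to a logarithm. Under the assumptions of Section 2, we prove the following bounds.

| Data | Cost of inference at $\theta^*$ | Total expansions | Log-loss |
|---|---|---|---|
| One graph | $R$, best randomized algorithm | $\tilde O(dR)$ | $\ell(\theta^*)+O(\epsilon)$ |
| Many graphs | $R$, summed over graphs | $\tilde O(dR/\delta^2)$ | $(1+\delta)(\ell(\theta^*)+7\epsilon)$ |
| One graph | $K$, smallest certificate | $2(d+1)K$ | $\ell(\theta^*)+2\epsilon$ |
| Many graphs | $K$, summed over graphs | $\lceil(d+1)K/\delta\rceil$, plus the demonstrated states | $(\ell(\theta^*)+\epsilon)/(1-\delta)$ |

Here $\epsilon$ is the accuracy of the inference. The parameter $\theta^*$ must be $\epsilon$-optimal in the first row and is arbitrary in the others. The first two learners take $R$ as input and succeed with probability $2/3$. The last two are deterministic and need no such input. The notation $\tilde O$ hides one logarithm of the ratio of the loss range to the accuracy. We also prove that an overhead of $\Omega(d)$ is unavoidable, and that running inference to completion at trial parameters has unbounded overhead.

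## 2 Background

### 2.1 State-space graphs and soft heuristics

Let $\Theta\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior. A *task* is a finite directed graph with a start state $s_1$ and a distinct goal $g$ that has no outgoing edges. Each edge $e$ has a cost that is affine in $\theta$ and a weight $w_\theta(e)=\exp(-\mathrm{cost}_\theta(e))$. Weights multiply along paths. The total weight of the paths from $s_1$ to $g$ is $Z(\theta)$, and $-\log Z(\theta)$ is the softmin distance.

A task also has a heuristic $\hat h_\theta(s)$ with $\hat h_\theta(g)=0$. We write $H_\theta(s)=\exp(-\hat h_\theta(s))$. All our results assume the following.

- **(A1) Convergence.** For $\theta\in\Theta$, the matrix of edge weights has spectral radius below one.
- **(A2) Consistency.** For $\theta\in\Theta$ and $s\ne g$, we have $H_\theta(s)\ge\sum_{e=(s,s')}w_\theta(e)H_\theta(s')$.
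- **(A3) Concavity.** Each $\hat h_\theta(s)$ is finite and concave in $\theta$ on an open convex neighborhood of $\Theta$.

Cycles are allowed. Assumption (A2) is the soft form of the consistency condition for A*. (Definition 1 of [19] prints the reverse inequality; the direction used here is the one that implies admissibility.) Assumption (A3) holds for minima and softmins of affine costs and for their sums, which is the form of both heuristics in [19].

An algorithm initially knows $s_1$ and its heuristic. *Expanding* a known state reveals its outgoing edges, their costs, and the heuristics of its successors, all as functions of $\theta$. As in the optimality theory of A* [10], we count distinct expansions and do not charge for other computation.

### 2.2 Maximum entropy learning

A start-to-goal path $\sigma$ has probability $w_\theta(\sigma)/Z(\theta)$. The learner receives demonstrated paths together with their cost functions. For demonstrations in one graph with mean cost $r(\theta)$, the log-loss is

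$$\ell(\theta)=r(\theta)+\log Z(\theta).$$

For $n$ tasks with one demonstration $\sigma_i$ each, it is

$$\ell(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\mathrm{cost}_\theta(\sigma_i)+\log Z_i(\theta).$$

In both cases $\ell$ is convex and nonnegative. We make no assumption on how the demonstrations were generated.

Replacing each $Z(\theta)$ by the corresponding $H_\theta(s_1)$ gives an upper bound on $\ell$. Let $\Lambda$ be one plus the maximum of this bound over $\Theta$. It is known before any expansion.

## 3 Approach

We first define the cost of a single inference. We then build a convex upper bound on the loss that can be sampled cheaply at every parameter and is likely to be tight wherever inference is cheap. Proofs are in Appendix A.

### 3.1 The cost of one inference

For a path $\pi$ from $s_1$ to $v$, let $W_\theta(\pi)=w_\theta(\pi)H_\theta(v)$. Given a set $S$ of non-goal states, an *$S$-path* is a path from $s_1$ whose last state is outside $S$ and whose earlier states are in $S$. Let $L_S(\theta)$ be the sum of $W_\theta$ over the $S$-paths ending at $g$. Let $X_{S,v}(\theta)$ be the sum over those ending at $v\neq g$, and let $X_S=\sum_vX_{S,v}$.

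The *heuristic walk* starts at $s_1$ and follows the edge $e=(s,s')$ with probability $w_\theta(e)H_\theta(s')/H_\theta(s)$. It dies with the remaining probability and stops at $g$.

**Lemma 1** *The walk ends almost surely, and it begins with $\pi$ with probability $W_\theta(\pi)/H_\theta(s_1)$. For all sets $S,S^*$ of non-goal states and all $\theta\in\Theta$,*

$$L_S\le Z\le L_S+X_S\le H_\theta(s_1),\qquad \sum_{v\notin S^*}X_{S,v}\le X_{S^*}.$$

*The sum of $W_\theta$ over any nonempty family of paths is finite and log-convex on a neighborhood of $\Theta$.*

**Definition 1** *The certificate size $K_\epsilon(\theta)$ is the least $|S|$ such that $X_S(\theta)\le\epsilon Z(\theta)$.*

The quantity $X_S$ is the frontier error bound of [19, Theorem 2]. Any search that uses this bound to certify relative error $\epsilon$ expands at least $K_\epsilon(\theta)$ states, in whatever order it proceeds.

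**Definition 2** *An $\epsilon$-estimator at $\theta$ is a randomized algorithm that, on every task, returns a number in $[e^{-\epsilon}Z(\theta),e^\epsilon Z(\theta)]$ with probability at least $2/3$. The inference cost $R_\epsilon(\theta)$ of a task is the infimum, over all such estimators, of the expected number of expansions on that task.*

The estimator may be designed with full knowledge of the task, provided that it remains valid on other tasks. It may search, sample, or combine the two. For example, suppose that paths have at most $h$ edges and $H_\theta(s_1)\le\kappa Z(\theta)$. Running heuristic walks until $O(\epsilon^{-2})$ of them reach the goal, or the graph is exhausted, shows that $R_\epsilon(\theta)=O(\kappa h/\epsilon^2)$. This holds even when every certificate is exponentially large.

### 3.2 Challenges and learning desiderata

The parameters at which inference is cheap form an unknown set. A learner must therefore obtain useful information at parameters where it cannot afford to finish inference. Simply cutting a search short can mislead it, because the remaining heuristic terms may overstate the loss at the very parameter it seeks. We ask for three properties:

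1. *Dependence on the cost of inference at a single good parameter;*
2. *No knowledge of that parameter or of the inference method that suits it;*
3. *The smallest possible dependence on $d$.*

### 3.3 Random blocking

Declare each non-goal state *blocked* independently with probability $\lambda$, once for the entire training run. Let $S$ be the set of unblocked non-goal states, and define

$$F(\theta)=L_S(\theta)+2X_S(\theta).\tag{1}$$

Thus a path ends at its first blocked state and receives twice its heuristic weight. By Lemma 1, $F\ge Z+X_S$ at every parameter.

**Lemma 2** *For each fixed $\theta^*\in\Theta$, with probability at least $1-3\lambda R_\epsilon(\theta^*)$ we have $F(\theta^*)\le e^{6\epsilon}Z(\theta^*)$.*

A fast estimator is unlikely to touch a sparse random set, so nothing beyond that set can affect its answer by much. The underlying indistinguishability argument is the usual one for randomized certificates [1].

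We toss a state's coin when a walk first reaches it. The state is expanded if it is unblocked, and the walk halts otherwise. It then suffices to count the blocked states that are found.

**Lemma 3** *For any adaptive procedure of this kind and any integer $m\ge0$, with probability at least $11/12$ it makes at most $12(m+1)/\lambda$ expansions before finding $m+1$ blocked states.*

### 3.4 Softfit: Centroid updates on the blocked graph

Softfit draws one path from the blocked graph in each round. The path defines a function $\rho_t$ that estimates the objective relative to its value at the current parameter. The parameters are chosen by the rule

$$\theta_t=\int_\Theta\theta\,\mu_t(\theta)\,d\theta,\qquad \mu_t(\theta)\propto\exp\Big(-\eta\sum_{k<t}\rho_k(\theta)\Big).\tag{2}$$

Likelihood ratios of this kind come from Monte Carlo maximum likelihood [13]. Centroids of exponential weights have been used in online optimization [16] and contextual search [20]. We need a guarantee that assumes no bound on the size or slope of $\rho_t$.

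**Lemma 4** *Let $0<\eta\le e^{-3}$. Let $\rho_1,\dots,\rho_T$ be continuous, convex and nonnegative on $\Theta$, with $\rho_t(\theta_t)=1$ for the points in (2). For $\theta^\circ\in\Theta$ and $a\in(0,1)$, let $\vartheta$ be uniform on $(1-a)\theta^\circ+a\Theta$. Then*

$$\mathbb E_\vartheta\sum_{t=1}^T(1-\rho_t(\vartheta))\le\frac d\eta\log\frac1a+76\eta T.$$

*If every $\rho_t$ is positive and log-convex and $\eta=e^{-3}$, the term $76\eta T$ can be omitted.*

**Algorithm 1** Softfit on one graph

**Input:** a task, the mean demonstration cost $r$, the set $\Theta$, and numbers $R$ and $\epsilon$.

1. Set $\lambda=1/(36R)$, $\eta=e^{-3}$ and $T=\lceil e^3d\,\epsilon^{-1}\log(\Lambda/\epsilon)\rceil$.
2. For $t=1,\dots,T$:
   - Compute $\theta_t$ by (2).
   - Run heuristic walks at $\theta_t$ until one is accepted. Accept every walk that halts at a blocked state. Accept a walk that reaches $g$ with probability $1/2$.
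   - For the accepted path $\pi_t$, set $\rho_t(\theta)=e^{r(\theta)-r(\theta_t)}\,W_\theta(\pi_t)/W_{\theta_t}(\pi_t)$.
3. Return $\hat\theta=\theta_t$ for a uniformly random $t$.

The run is cut off, with arbitrary output, after $CdR\log(\Lambda/\epsilon)$ expansions, where $C$ is a sufficiently large absolute constant.

**Theorem 1** *Consider one task satisfying (A1)–(A3), and let $R\ge1$ and $0<\epsilon\le1/216$. Suppose that some $\theta^*\in\Theta$ has $\ell(\theta^*)\le\min_\Theta\ell+\epsilon$ and $R_\epsilon(\theta^*)\le R$. Then Algorithm 1 makes $O(dR\log(\Lambda/\epsilon))$ expansions and, with probability at least $2/3$, returns $\hat\theta$ with*

$$\ell(\hat\theta)\le\min_\Theta\ell+216\epsilon.$$

We have not optimized the constants. Although the algorithm samples $\tilde O(d/\epsilon)$ paths, its overhead has no factor $1/\epsilon$. This is the purpose of the doubling in (1). It turns the probability of meeting a blocked state into excess loss, so the regret bound also limits the number of such meetings to $\tilde O(d)$.

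### 3.5 Training sets with many graphs

In the character drawing problem of [19], each demonstration has its own graph. Let $R^i_\epsilon$ and $K^i_\epsilon$ denote the costs for task $i$. The natural benchmark is now one inference pass over the training set.

Sampling a path in every task could meet $n$ blocked states per round. Instead, we choose one task with probability proportional to its loss in the blocked graph. These losses are unknown, but an exponential race, as in A* sampling [18], makes the choice exactly while meeting at most one blocked state. Proof 6 specifies the sampler.

**Theorem 2** *For any number of tasks satisfying (A1)–(A3), there is a learner that takes $R\ge1$, $\epsilon\in(0,1/4]$ and $\delta\in(0,1]$, and makes*

$$O\Big(\frac{dR}{\delta^2}\log\frac{\Lambda}{\delta\epsilon}\Big)$$

*expansions. For each $\theta^*\in\Theta$ with $\sum_iR^i_\epsilon(\theta^*)\le R$, its output satisfies $\ell(\hat\theta)\le(1+\delta)(\ell(\theta^*)+7\epsilon)$ with probability at least $2/3$.*

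Since $\theta^*$ is arbitrary, this learner competes with the best model on which inference is affordable, even if inference at the maximum likelihood parameter is not.

### 3.6 Deterministic guarantee

Against search certificates, we can remove the randomness, the logarithm and the input $R$. From now on $S$ is the expanded set, and the *frontier* consists of the known, unexpanded, non-goal states. The loss is bounded above using one convex term per frontier state. The next lemma identifies the terms that can keep the minimum of this bound high.

**Lemma 5** *Let $\phi_0,\dots,\phi_m$, $m\ge1$, be finite and convex on an open convex neighborhood of $\Theta$, with $\phi_j\ge0$ for $j\ge1$. There are weights $\alpha_1,\dots,\alpha_m\ge0$ of sum $d+1$ with the following property. If $J\subseteq\{1,\dots,m\}$ has $\sum_{j\in J}\alpha_j\le\delta\le1/2$, then for every $\theta\in\Theta$,*

$$\min_\Theta\sum_{j=0}^m\phi_j\ \le\ \phi_0(\theta)+\frac1{1-\delta}\sum_{j\ge1,\ j\notin J}\phi_j(\theta).$$

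For a maximum of convex functions, Helly's theorem gives $d+1$ terms that determine the optimum, as used in Clarkson's algorithm [7]. For sums, a related selection is possible if terms may be reweighted [15]. Lemma 5 instead controls the deletion of terms from the original sum. Its weights come from a well-conditioned $\ell_1$ basis [9], and $\ell_1$ Lewis weights [8] serve equally well.

**Algorithm 2** Deterministic Softfit on one graph

Start with $S=\emptyset$ and zero charge on every state. Repeat:

1. Set $\phi_0=e^rL_S$, and $\phi_v=e^rX_{S,v}$ for each frontier state $v$. Record the minimum of their sum over $\Theta$ and a minimizer. Stop if the frontier is empty.
2. Raise the charges of the frontier states at the rates $\alpha_v$ of Lemma 5 until some charge reaches one.
3. Expand that state and add it to $S$.

At any time, $\hat\theta$ is the recorded minimizer with the smallest value. The logarithm of that value is a certified upper bound on $\ell(\hat\theta)$.

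**Theorem 3** *Under (A1)–(A3), the following hold simultaneously for all $\theta^*\in\Theta$, $\epsilon\ge0$, $\delta\in(0,1/2]$ and integers $t\ge1$.*

*(a) On one graph, if $t\ge2(d+1)K_\epsilon(\theta^*)$, then after $t$ expansions Algorithm 2 has $\ell(\hat\theta)\le\ell(\theta^*)+2\epsilon$.*

*(b) On many graphs, a deterministic variant first expands the demonstrated states. If $t\ge\frac{d+1}\delta\sum_iK^i_\epsilon(\theta^*)$, then after $t$ further expansions it has $\ell(\hat\theta)\le(\ell(\theta^*)+\epsilon)/(1-\delta)$.*

## 4 Limits of Learning Efficiency

### 4.1 Lower bounds

One family of tasks shows both that the factor $d$ is necessary and that completing inference at trial parameters can be arbitrarily wasteful.

**Theorem 4** *For all $d\ge1$, $N\ge k\ge1$ and $\epsilon\in(0,1/2]$, there are $d+1$ acyclic tasks satisfying (A1)–(A3), with the same parameter set, heuristic and demonstration, such that:*

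*(a) In each task, the loss minimizer $\theta^*$ has $K_\epsilon(\theta^*)\le k+1$ and $R_\epsilon(\theta^*)\le k+1$.*

*(b) A learner that attains excess loss at most one with probability $2/3$ on each task needs a budget of at least $dk/3$ expansions. A deterministic learner needs at least $dk$.*

*(c) Every $\theta\in\Theta$ has $R_\epsilon(\theta)\ge N/3$ on at least $d$ of the tasks.*

Hence Theorem 1 is optimal up to its logarithm. Among deterministic learners, Theorem 3(a) is optimal up to a factor that tends to two as $d$ and $k$ grow.

### 4.2 Comparison approaches

Part (c) applies to any method that begins by running an $\epsilon$-estimator at a fixed initial parameter. This includes gradient training with a bounded-error search as its inner loop, even if that search is instance-optimal. The cost of such a method grows with $N$, whereas our bounds do not depend on $N$.

Other methods avoid the inner loop under different conditions. Relative entropy IOC [6] reweights paths from a sampling policy, so it relies on that policy's coverage. Swamy et al. [22] use resets to expert states and bound the performance of an imitating policy. Block and Shetty [5] characterize the sample complexity of one partition function for a fixed proposal.

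The closest result in spirit is that of Foster, Mhammedi and Rohatgi [12]. They learn a linear softmax policy from reward feedback, with sampling cost governed by a base model's coverage of the optimal policy. Our problem is likelihood maximization, and our benchmark ranges over all valid inference algorithms on the given graph. To our knowledge, no earlier IOC method has a bounded ratio against this benchmark.

## 5 Conclusions

On a deterministic graph with affine costs and a consistent, concave heuristic, fitting the maximum entropy model takes $\tilde O(d)$ times the expansions of the best inference at the fitted parameter, with a constant-factor loss in accuracy. The factor $d$ cannot be avoided. Apart from the logarithm, a valid heuristic therefore needs to be informative only at the parameter that explains the data.

Our bounds concern expansions and training loss, and we have not analyzed arithmetic running time. It remains open whether the logarithm in Theorem 1 is needed, whether $\delta^{-2}$ in Theorem 2 can be reduced to $\delta^{-1}$, and what holds under stochastic dynamics.

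## A Proofs

**Proof 1 (of Lemma 1)** The walk is well defined by (A2). Its transition probabilities telescope along $\pi$ to $W_\theta(\pi)/H_\theta(s_1)$. By (A1), the probability that it takes $k$ steps tends to zero.

After division by $H_\theta(s_1)$, the quantities in the lemma are probabilities:

- $Z$ is the probability that the walk reaches $g$;
- $L_S$ is the probability that its first state outside $S$ is $g$;
- $X_{S,v}$ is the probability that its first state outside $S$ is $v$.

This gives the first chain of inequalities. The events counted by $\sum_{v\notin S^*}X_{S,v}$ are disjoint. On each of them the walk visits a non-goal state outside $S^*$, so its first state outside $S^*$ is not $g$. This gives the last inequality.

By continuity and compactness, (A1) holds on an open convex neighborhood of $\Theta$, so path sums converge there. Each $W_\theta(\pi)$ is log-convex by (A3), and sums preserve log-convexity by Hölder's inequality. ∎

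**Proof 2 (of Lemma 2)** Fix an $\epsilon$-estimator at $\theta^*$. Let $x_v$ be the probability that it expands $v$ on the given task $G$, and write $x(B)=\sum_{v\in B}x_v$. For the blocked set $B$, Markov's inequality gives

$$\Pr[x(B)\ge1/3]\le3\lambda\sum_vx_v.$$

Suppose that $x(B)<1/3$. Form two tasks with the same states and heuristic as $G$.

- In $G^0$, delete all edges leaving $B$.
- In $G^1$, replace the edges leaving each $v\in B$ by one edge to $g$. Its cost is an affine function that is at least $\hat h_\theta(v)$ on $\Theta$ and equals it at $\theta^*$. Such a function exists by (A3).

Both tasks satisfy (A1)–(A3). Their partition functions at $\theta^*$ are $L_S$ and $L_S+X_S$, respectively.

Run the estimator on all three tasks with the same random seed. With probability greater than $1/3$, it is correct on $G$ and expands no state of $B$. On this event the three runs coincide. For each $i\in\{0,1\}$, it is correct on $G^i$ with probability at least $2/3$, so some output is correct for both $G$ and $G^i$. Therefore, at $\theta^*$,

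$$x(B)<\tfrac13\quad\Longrightarrow\quad L_S\ge e^{-2\epsilon}Z\ \text{ and }\ L_S+X_S\le e^{2\epsilon}Z.\tag{3}$$

It follows that

$$F=2(L_S+X_S)-L_S\le(2e^{2\epsilon}-e^{-2\epsilon})Z\le e^{6\epsilon}Z,$$

where the last step is equivalent to $(e^{4\epsilon}-1)^2\ge0$. Taking the infimum of $\sum_vx_v$ over estimators completes the proof. ∎

**Proof 3 (of Lemma 3)** In the order in which they are revealed, the coins are independent with bias $\lambda$. Pad the sequence with further coins if the procedure ends. The expected position of the $(m+1)$st head is $(m+1)/\lambda$. Every expansion uses a new coin, so Markov's inequality gives the claim. ∎

**Proof 4 (of Lemma 4)** We use three standard facts about log-concave distributions [17]. Their linear images are log-concave. The tail $q(x)=\Pr[z>x]$ of a real log-concave variable is a log-concave function. If $z$ has a log-concave density and mean zero, then $q(0)\ge1/e$, which is Grünbaum's inequality. For such a $z$ and $c>0$, concavity of $\log q$ gives

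$$q(c)\le e^{-2}\quad\Longrightarrow\quad q(c+x)\le q(c)e^{-x/c}\quad\text{for all }x\ge0.\tag{4}$$

The density $\mu_t$ is log-concave, and its centroid is interior to $\Theta$. We bound

$$I_t=\mathbb E_{\theta\sim\mu_t}\,e^{\eta(1-\rho_t(\theta))}.$$

*Log-convex case.* A subgradient of $\log\rho_t$ at $\theta_t$ gives $\rho_t(\theta)\ge e^z$, where $z$ is linear in $\theta-\theta_t$. If $z\equiv0$, then $I_t\le1$. Otherwise $z$ has a log-concave density and mean zero.

Let $\gamma(z)=1-\exp(-\eta(e^z-1))$ with $\eta=e^{-3}$. This function is increasing and exceeds $-0.052$, and $\gamma(3)>0.61$. Since $\gamma''=(1-\eta e^z)\gamma'$, it is convex on $(-\infty,3]$. Hence $\gamma(z)\ge\eta z$ on that interval.

If $q(3)>e^{-2}$, then $\mathbb E\gamma(z)\ge0.61e^{-2}-0.052>0$. Otherwise (4) gives $\mathbb E(z-3)_+\le3q(3)$, and

$$\mathbb E\gamma(z)=\mathbb E[\gamma(z)-\eta z]\ge q(3)(\gamma(3)-3\eta)-\eta\,\mathbb E(z-3)_+\ge q(3)(\gamma(3)-6\eta)\ge0.$$

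In either case $I_t\le1-\mathbb E\gamma(z)\le1$.

*General case.* A subgradient of $\rho_t$ and nonnegativity give $\rho_t-1\ge y:=\max(z,-1)$, with $z$ again linear in $\theta-\theta_t$. As before, we may assume $z\not\equiv0$. We use $e^{-x}\le1-x+x^2$ for $x\ge-1$.

If $q(7)>e^{-2}$, then $\tilde y=\min(y,7)$ has mean at least $8e^{-2}-1>0$. Thus $I_t\le\mathbb Ee^{-\eta\tilde y}\le1+49\eta^2$. Otherwise we use $\mathbb Ey\ge0$ and, from (4),

$$\mathbb Ey^2\le49+e^{-2}\int_0^\infty2(7+x)e^{-x/7}\,dx<76.$$

In either case $I_t\le1+76\eta^2$.

*Summation.* Let $V_t=\int_\Theta\exp\big(\eta\sum_{k\le t}(1-\rho_k)\big)$. Then $V_0=\mathrm{vol}(\Theta)$ and $V_t=I_tV_{t-1}$. Restricting the integral to $(1-a)\theta^\circ+a\Theta$ and applying Jensen's inequality gives

$$V_T\ge a^dV_0\exp\Big(\eta\,\mathbb E_\vartheta\sum_t(1-\rho_t(\vartheta))\Big).$$

Taking logarithms proves both statements. ∎

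**Proof 5 (of Theorem 1)** We analyze the run without the cutoff. Let $\Phi=r+\log F$. By Lemma 1, $\Phi$ is convex and $0\le\ell\le\Phi\le\Lambda$.

By Lemma 2, with probability at least $11/12$ the blocked set satisfies $\Phi(\theta^*)\le\min\ell+7\epsilon$. Condition on any such set. With $a=\epsilon/\Lambda$, convexity gives

$$\Phi\le\min\ell+8\epsilon\quad\text{on }(1-a)\theta^*+a\Theta.$$

Given the past, round $t$ accepts an $S$-path $\pi$ with probability $W_{\theta_t}(\pi)/F(\theta_t)$ if it ends at $g$, and with twice that probability otherwise. Hence, for every $\theta$,

$$\mathbb E[\rho_t(\theta)\mid\text{past}]=e^{\Phi(\theta)-\Phi(\theta_t)}.$$

Put $D_t=\Phi(\theta_t)-\min\ell\ge0$ and $A=e^3d\log(\Lambda/\epsilon)$. Each $\rho_t$ is log-convex, so taking expectations in Lemma 4 yields $\sum_t\mathbb E[1-e^{8\epsilon-D_t}]\le A$. Multiply by $e^{-8\epsilon}$, and use $1-e^{-8\epsilon}\le8\epsilon$ and $A\le\epsilon T$, to obtain

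$$\sum_{t=1}^T\mathbb E[1-e^{-D_t}]\le9\epsilon T.\tag{5}$$

*Accuracy.* For the uniformly chosen output index, (5) and Markov's inequality give $1-e^{-D_t}\le108\epsilon\le1/2$ with probability at least $11/12$. In that event $\ell(\hat\theta)-\min\ell\le D_t\le216\epsilon$.

*Expansions.* Since $F\ge Z+X_S$, the conditional probability that round $t$ ends at a blocked state is

$$\frac{2X_S(\theta_t)}{F(\theta_t)}\le2\Big(1-\frac{Z(\theta_t)}{F(\theta_t)}\Big)\le2(1-e^{-D_t}).$$

Rejected walks never meet blocked states. By (5), the expected number of blocked states found is at most $18\epsilon T\le18(A+1)$. With probability at least $11/12$, that number is at most $m=\lceil216(A+1)\rceil$.

Now remove the conditioning and apply Lemma 3 with this $m$. Outside four events of probability at most $1/12$ each, the output is accurate and the run makes at most $432(m+1)R=O(AR)$ expansions. For a sufficiently large $C$, such a run is not cut off. ∎

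**Proof 6 (of Theorem 2)** Block states in all tasks with $\lambda=1/(36R)$. By a union bound, with probability at least $11/12$ the conclusion of Lemma 2 holds at $\theta^*$ in every task. Condition on any such blocked sets.

*The objective.* In task $i$, call an $S$-path other than $\sigma_i$ a *rival*. Define

$$u_\pi(\theta)=\frac{W_\theta(\pi)}{w_\theta(\sigma_i)},\qquad u_i=\sum_{\text{rivals }\pi}u_\pi,\qquad\Psi=\epsilon+\frac1n\sum_i\log(1+u_i).$$

If $\sigma_i$ avoids blocked states, then $w_\theta(\sigma_i)(1+u_i)=L_S+X_S$. Otherwise this quantity equals $w_\theta(\sigma_i)+L_S+X_S$, and $w_\theta(\sigma_i)\le Z_i-L_S\le X_S$. In both cases,

$$Z_i\le w_\theta(\sigma_i)(1+u_i)\le F_i.$$

Since $F_i\le2H_\theta(s_1)$ and $\epsilon+\log2\le1$, we obtain

$$\ell+\epsilon\le\Psi\le\Lambda,\qquad\Psi(\theta^*)\le\ell(\theta^*)+7\epsilon.$$

By Lemma 1, $\Psi$ is convex.

*A race.* Fix the current parameter $\theta_t$ and a task $i$. Launch independent heuristic walks at the arrival times of a Poisson process with the known rate $\bar u_i=H_{\theta_t}(s_1)/w_{\theta_t}(\sigma_i)$. By Lemma 1, copies of a rival $\pi$ arrive at rate $u_\pi(\theta_t)$.

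Let $\bar\tau$ be the time of the first walk and $\tau\ge\bar\tau$ the time of the first rival, with $\tau=\infty$ if there are no rivals. The first rival is independent of $\tau$ and has law $p_\pi=u_\pi(\theta_t)/u_i(\theta_t)$. For an independent exponential variable $\xi$ of rate one, put

$$Y=(\log(\xi/\tau))_+,\qquad\bar Y=(\log(\xi/\bar\tau))_+.$$

For an exponential variable $\zeta$ of rate $u$, independent of $\xi$,

$$\mathbb E(\log(\xi/\zeta))_+=\int_0^\infty\frac{ue^{-y}}{1+ue^{-y}}\,dy=\log(1+u).\tag{6}$$

Thus $\mathbb EY=\log(1+u_i(\theta_t))$ and $\mathbb E\bar Y=\log(1+\bar u_i)$.

*One round.* Repeat the following until a function is returned.

1. Choose a dummy option with weight $n\epsilon$, or task $i$ with weight $\log(1+\bar u_i)$. For the dummy option, return $\rho_t\equiv1$.
2. Draw $(\xi,\bar\tau)$ from their joint law reweighted by $\bar Y$, and draw $y$ uniformly from $(0,\bar Y)$. This requires no expansion.
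3. Run the walks of the race in order of arrival, until a rival appears or the next arrival is later than $\xi e^{-y}$.
4. If a rival $\pi$ appeared, return

$$\rho_t(\theta)=\frac1Y\Big(Y+\log\frac{u_\pi(\theta)}{u_\pi(\theta_t)}\Big)_+.$$

The returned function is convex and nonnegative, and equals one at $\theta_t$. Every walk that meets a blocked state is a rival, so each round finds at most one blocked state.

A race is accepted when $y<Y$, which has conditional probability $Y/\bar Y$. Accepted races therefore follow the original race laws reweighted by $Y$. Including the dummy option, the normalizer is $n\Psi(\theta_t)$.

Under the original law for a task with rivals, condition on $\pi$ and apply (6) to $\zeta=\tau u_\pi(\theta_t)/u_\pi(\theta)$, which has rate $u_\pi(\theta)/p_\pi$. With Jensen's inequality, this gives

$$\mathbb E\big[Y\rho_t(\theta)\mathbf 1_{Y>0}\big]\le\sum_\pi p_\pi\log\Big(1+\frac{u_\pi(\theta)}{p_\pi}\Big)\le\log(1+u_i(\theta)).$$

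A task without rivals contributes zero. Consequently,

$$\mathbb E[\rho_t(\theta)\mid\text{past}]\le\Psi(\theta)/\Psi(\theta_t).\tag{7}$$

*The learner.* Use rule (2) with

$$\eta=\delta/2000,\qquad a=\eta\epsilon/\Lambda,\qquad T=\lceil d\eta^{-2}\log(1/a)\rceil,$$

and return a uniformly chosen iterate. Let $\theta^\circ$ minimize $\Psi$, with value $\Psi^\circ\ge\epsilon$. On $(1-a)\theta^\circ+a\Theta$ we have $\Psi\le(1+\eta)\Psi^\circ$. Lemma 4 and (7) give

$$\mathbb E\big[1-(1+\eta)\Psi^\circ/\Psi(\hat\theta)\big]\le77\eta.$$

Hence the nonnegative variable $1-\Psi^\circ/\Psi(\hat\theta)$ has mean at most $78\eta$. With probability at least $11/12$, it is at most $936\eta<\delta/2$. In that event,

$$\ell(\hat\theta)\le\Psi(\hat\theta)\le(1+\delta)\Psi^\circ\le(1+\delta)(\ell(\theta^*)+7\epsilon).$$

At most $T$ blocked states are found. By Lemma 3, a cutoff at $432(T+1)R$ expansions adds at most $1/12$ to the unconditional failure probability. The total failure probability is at most $1/4$. ∎

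**Proof 7 (of Lemma 5)** Let $M$ be the minimum of $\sum_{j\ge0}\phi_j$ on $\Theta$. The subgradient sum rule and the optimality condition at a minimizer give affine functions $y_j\le\phi_j$ with $\sum_{j\ge0}y_j\ge M$ on $\Theta$.

The vectors $(y_1(\theta),\dots,y_m(\theta))$ span a space of dimension $k\le d+1$. Choose a basis $b^1,\dots,b^k$ of this space that maximizes the absolute determinant among vectors of unit $\ell_1$ norm. By Cramer's rule, the coordinates of any vector $y$ of the space in this basis have absolute value at most $\|y\|_1$. With $\alpha_j=\sum_i|b^i_j|$, it follows that

$$|y_j(\theta)|\le\alpha_j\sum_{l\ge1}|y_l(\theta)|,\qquad\sum_j\alpha_j=k.$$

Increase the weights until they sum to $d+1$.

Fix $\theta$ and $J$. Let $P$ and $Q$ be the sums of the positive and negative parts of $y_1(\theta),\dots,y_m(\theta)$. Since $(y_j)_+\le\phi_j$,

$$P\le\sum_{j\ge1,\ j\notin J}\phi_j(\theta)+\delta(P+Q).$$

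Because $\delta\le1-\delta$,

$$(1-\delta)(P-Q)\le(1-\delta)P-\delta Q\le\sum_{j\ge1,\ j\notin J}\phi_j(\theta).$$

The claim follows from $M\le\phi_0(\theta)+P-Q$. ∎

**Proof 8 (of Theorem 3)** *(a)* If the frontier becomes empty, the algorithm minimizes $\ell$ exactly. Otherwise, let $S^*$ be a smallest certificate at $\theta^*$, of size $K$. We use a charging argument in the style of [3].

Let $\Delta_k$ be the time for which charges rise in round $k$. Let $\beta_k$ be the total rate on the frontier states of $S^*$ in that round. Each expanded state has charge one, and no charge exceeds one. Therefore

$$(d+1)\sum_{k\le t}\Delta_k\ge t,\qquad\sum_{k\le t}\Delta_k\beta_k\le K.$$

Some round consequently has

$$\beta_k\le(d+1)K/t.\tag{8}$$

For $t\ge2(d+1)K$, apply Lemma 5 in that round with $\delta=1/2$, taking $J$ to be the frontier states in $S^*$. By Lemma 1, the recorded minimum is at most

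$$e^{r(\theta^*)}\Big(L_S(\theta^*)+2\sum_{v\notin S^*}X_{S,v}(\theta^*)\Big)\le(1+2\epsilon)e^{\ell(\theta^*)}.$$

Each recorded value bounds $e^\ell$ at its minimizer, which proves (a).

*(b)* Once the demonstrated states are expanded, each $\sigma_i$ is an $S$-path in its task. Give task $i$ one term $u_v=X_{S,v}/w_\theta(\sigma_i)$ for each frontier state, and the further term $u_g=L_S/w_\theta(\sigma_i)-1$. Discard terms that vanish identically. The remaining terms are log-convex by Lemma 1. Write $U_i$ for their sum in task $i$.

In each round, record the minimum $M$ and a minimizer $\theta^\circ$ of $\sum_i\log(1+U_i)$, which is an upper bound on $n\ell$. For a term $j$ of task $i$, set

$$p_j=u_j(\theta^\circ)/U_i(\theta^\circ),\qquad\phi_j=p_j\log(1+u_j/p_j).$$

These functions are convex and nonnegative. At $\theta^\circ$ we have $u_j/p_j=U_i$. Hence $\sum_j\phi_j$ has the same value and directional derivatives there as $\sum_i\log(1+U_i)$. By convexity, its minimum on $\Theta$ is also $M$.

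Apply Lemma 5 with $\phi_0=0$. Keep the weights of the frontier terms, and increase them until they sum to $d+1$. Charge and expand as in Algorithm 2. If no frontier state remains, the recorded minimizer is exact.

Let $S^*$ be the disjoint union of smallest certificates at $\theta^*$ for all the tasks. By (8), in some round the set $J$ of frontier states in $S^*$ has weight at most $\delta$. Within task $i$, Jensen's inequality and Lemma 1 give

$$\sum_{j\notin J}\phi_j(\theta^*)\le\log\Big(1+\sum_{j\notin J}u_j(\theta^*)\Big)\le\log\frac{(1+\epsilon)Z_i(\theta^*)}{w_{\theta^*}(\sigma_i)}\le\ell_i(\theta^*)+\epsilon.$$

Lemma 5 now yields $M\le n(\ell(\theta^*)+\epsilon)/(1-\delta)$ in that round. Returning the best recorded minimizer proves (b). ∎

**Proof 9 (of Theorem 4)** Let $\Theta$ be a $d$-dimensional simplex with barycentric coordinates $\theta^{(0)},\dots,\theta^{(d)}$, and put $b=2+\log(d/\epsilon)$. The demonstration is a single edge of cost zero from $s_1$ to $g$. For each $j\in\{0,\dots,d\}$, add a chain

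$$s_1\to v_{j,1}\to\dots\to v_{j,N}\to g.$$

Its first edge has weight $\omega_j(\theta)=\exp\big(b(4(d+1)\theta^{(j)}-1)\big)$, and its other edges have weight one. Set $H_\theta(s_1)=1+\sum_j\omega_j(\theta)$ and $H_\theta=1$ elsewhere.

The task $G_i$ is obtained by deleting the edge leaving $v_{i,k}$. It satisfies (A1)–(A3), and its loss is

$$\ell(\theta)=\log\Big(1+\sum_{j\ne i}\omega_j(\theta)\Big).$$

*(a)* The minimizer is vertex $i$ of the simplex. At that vertex, the set $S=\{s_1,v_{i,1},\dots,v_{i,k}\}$ has $L_S=1$ and $X_S=de^{-b}\le\epsilon$. Thus $K_\epsilon\le k+1$.

Consider an estimator that tries to expand these states in order. It returns $L_S$ if it succeeds and verifies $X_S\le\epsilon L_S$, and it explores the whole graph otherwise. It is valid on every task, so $R_\epsilon\le k+1$.

*(b)* The minimum loss is at most $\epsilon$. If $\theta^{(j)}\ge1/(2(d+1))$ for some $j\ne i$, then $\ell(\theta)\ge b\ge2$. Excess loss at most one therefore forces $\theta^{(i)}>1/2$. In particular, no output succeeds on two of the tasks.

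Fix the random seed of a learner with budget $t$, and simulate it for at most $t$ expansions on the graph with no deleted edge. It expands $v_{i,k}$ for at most $t/k$ indices $i$. On every other $G_i$ it has the same run and the same output. It thus succeeds on at most $t/k+1$ tasks.

Averaging over seeds requires $t/k+1\ge2(d+1)/3$, which implies $t\ge dk/3$. A deterministic learner requires $t/k+1\ge d+1$.

*(c)* Given $\theta$, choose $j$ with $\theta^{(j)}\ge1/(d+1)$. In every $G_i$ with $i\ne j$, we have $Z(\theta)\ge e^{3b}>e^{2\epsilon}$. For $1\le m\le N$, blocking the layer $B_m=\{v_{0,m},\dots,v_{d,m}\}$ leaves $L_S=1$. By (3), every $\epsilon$-estimator at $\theta$ has $x(B_m)\ge1/3$. The $N$ layers are disjoint, so it makes at least $N/3$ expected expansions. ∎
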